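# The Cost of Depth in Compressing Neural Networks of Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weights are needed to approximate, within $\varepsilon$ in $L^2$, a ReLU network with $L$ hidden layers and path norm one, when its width and input dimension are arbitrary. The direct approximation theorem of E and Wojtowytsch uses on the order of $\varepsilon^{-2L}$ neurons. They called this a curse of depth and left open whether it can be avoided. We show that the Monte Carlo size $\varepsilon^{-2}$ suffices at every fixed depth, up to logarithmic factors, and we locate the depths at which this stops being true. The optimal size is $\varepsilon^{-2-o(1)}$ if and only if $L=o(\log(1/\varepsilon))$, and it is polynomial in $1/\varepsilon$ if and only if $L=O(\log(1/\varepsilon))$. Its supremum over all depths is $\exp(\Theta(\log^2(1/\varepsilon)))$. The main tool is an iteration along random paths that converges geometrically at a rate independent of the depth. The matching lower bound holds for every function of few linear forms, so it also limits the width of any approximating network.

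## I. Introduction

To compress a neural network is to replace it by one that has few weights and computes nearly the same function. A good guarantee depends on the accuracy and on a norm of the original weights, and does not depend on how many weights there were. With one hidden layer such a guarantee is classical. A network whose weights have bounded total mass is an average of neurons, and sampling $O(\varepsilon^{-2})$ of them gives error $\varepsilon$ in any input dimension [1], [2].

For deep networks the analogue of total mass is the path norm [3], which defines the multi-layer function spaces of E and Wojtowytsch [4]. Compression is now harder, because averages and nonlinearities alternate. Sampling noise in one layer becomes bias in the next, and further averaging does not remove it.

Two ways of sampling deep networks have been studied. The first draws $m$ children for every retained neuron. It gives error $O(L/\sqrt m)$ with about $m^L$ neurons, so the exponent of $1/\varepsilon$ grows linearly with the depth. E and Wojtowytsch call this a *curse of depth*, and they leave open whether the rate can be improved and whether the Monte Carlo rate should be expected [4]. The second draws whole paths [5], [6]. It keeps the Monte Carlo exponent, but its error carries an additional factor that can grow with the width while the path norm stays fixed.

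We answer the question of [4] with the following result.

**(C1)** At every fixed depth $L$, a network of path norm one is within $\varepsilon$ of a network of the same depth with $O_L(\varepsilon^{-2}\log^{2L}(1/\varepsilon))$ weights (Theorem 1).

This bound is still exponential in $L$. Two further results describe what happens when the depth grows.

**(C2)** At any depth, $(2\min\{L,1/\varepsilon\})^{O(\log(1/\varepsilon))}$ weights suffice. In particular, the size can be bounded in terms of $\varepsilon$ alone (Theorems 2 and 3).

**(C3)** The Monte Carlo exponent fails once $L$ is proportional to $\log(1/\varepsilon)$, and every polynomial bound fails beyond that scale. The bound in (C2) is optimal, up to the constant in the exponent, for $L\ge\log_2^2(1/\varepsilon)$ (Theorems 4 and 5).

Section II defines the networks and the compression problem. Section III presents three compression methods, their guarantees, the lower bounds, and related work. Section IV discusses the results. All proofs are in the appendices.

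## II. Path Norms, Neural Trees, and Compressed Networks

### A. Networks of bounded path norm

Inputs lie in $[-1,1]^d$, and $\sigma(z)=\max\{z,0\}$. The *path norm* of a layered ReLU network is the sum, over all paths from an input or a bias to the output, of the product of the absolute weights. Define

$$
B_0=\operatorname{conv}\{\pm1,\pm x_1,\dots,\pm x_d\},\qquad
B_\ell=\operatorname{conv}\{\pm\sigma(g):g\in B_{\ell-1}\}.
$$

Then $B_L$ is the set of functions computed by networks with $L$ hidden layers and path norm at most one. This follows by dividing each neuron by the total weight of the paths entering it, which the homogeneity of $\sigma$ permits. Functions in $B_L$ are bounded by one in absolute value. Since $\sigma\circ\sigma=\sigma$, a neuron can be carried through extra layers at no cost:

$$
\sigma(B_\ell)\subseteq\sigma(B_{\ell+1}). \tag{1}
$$

### B. Neural trees and random paths

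Unfolding the definition represents $f\in B_L$ by a finite tree. The leaves have height $0$ and carry a *label* in $\{1,x_1,\dots,x_d\}$. The hidden nodes have heights $1,\dots,L$, and the root $o$ has height $L+1$. Every node $u\ne o$ has a sign $s_u$ and a probability $p_u>0$, and the probabilities of siblings sum to one. The activation $y^*_u$ of a leaf is its label, and

$$
z^*_v=\sum_{u\text{ child of }v}p_us_uy^*_u,\qquad y^*_v=\sigma(z^*_v)\ \text{ for hidden }v,\qquad f=z^*_o .
$$

A *random child* is drawn with the probabilities $p_u$. A *random path* repeats this step until it reaches a leaf.

### C. The compression problem

Throughout, $L\ge1$, $0<\varepsilon\le1/2$, and

$$
J=\log_2(1/\varepsilon).
$$

Let $N_L(\varepsilon)$ be the least $N$ with the following property. For every $d$, every probability measure $P$ on $[-1,1]^d$, and every $f\in B_L$, some ReLU network $F$ with at most $N$ nonzero weights and biases satisfies $\|F-f\|_{L^2(P)}\le\varepsilon$.

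We say that a random network $F$ *has error* $\varepsilon$ if $\mathbb E|F(x)-f(x)|^2\le\varepsilon^2$ for every $x$. By Fubini's theorem, for each $P$ some realization of $F$ is then within $\varepsilon$ of $f$ in $L^2(P)$.

**Remark 1.** Every function in the unit ball of the depth-$L$ space of [4] is an $L^2(P)$ limit of functions in $B_L$. Our upper bounds therefore hold for that ball, after halving $\varepsilon$.

## III. Compression of Deep Networks

We use three methods. The symbol $\operatorname{Av}_nX$ denotes the average of $n$ independent copies of a random function $X$. Every occurrence of a random network in a definition is drawn afresh. None of the random choices depends on $x$.

**Method 1 (M1, multilevel sampling).** Fix an integer $\lambda\ge2$ and $\delta\in(0,1]$. For $f\in B_\ell$ we define random networks $\hat f_j$, starting with $\hat f_0=0$. Let $j\ge1$. If $\ell=0$, then $\hat f_j$ is the average of $\lambda^{2j}$ independent draws from the convex combination that defines $f$. If $\ell\ge1$, write $f=\mathbb E[s\,\sigma(g)]$ with a random pair $(s,g)\in\{\pm1\}\times B_{\ell-1}$, and put

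$$
\hat f_j=\sum_{i=1}^{j+1}\operatorname{Av}_{n_i}\Big[s\big(\sigma(\hat g_i)-\sigma(\hat g_{i-1})\big)\Big],\qquad
n_i=\Big\lceil \tfrac{24}{\delta}\,\lambda^{2(j+1-i)}\,2^{\delta(j+1-i)/2}\Big\rceil .
$$

Each copy uses its own draw of $(s,g)$.

**Method 2 (M2, corrected paths).** Let $n=48L^3$. For a leaf $v$, let $W_v^{(0)}$ and all $\Theta_v^{(r)}$ equal its label, and let $W_v^{(r)}=0$ for $r\ge1$. In the following formulas $u$ is a random child of $v$, drawn anew in each copy. For hidden $v$ put $W_v^{(0)}=\sigma(s_uW_u^{(0)})$. For $r=0,1,\dots$ define

$$
Y_v^{(r)}=\sum_{k=0}^{r}\operatorname{Av}_{n2^{r-k}}W_v^{(k)}\quad(v\neq o),\qquad
Z_v^{(r)}=\sum_{k=0}^{r}\operatorname{Av}_{n2^{r-k}}\big[s_uW_u^{(k)}\big]\quad(v\text{ not a leaf}),
$$

and, for hidden $v$,

$$
\Theta_v^{(r)}=\sigma\Big(Z_v^{(r)}+s_u\big(\Theta_u^{(r)}-Y_u^{(r)}\big)\Big),\qquad
W_v^{(r+1)}=\tfrac18\big(\Theta_v^{(r)}-Y_v^{(r)}\big). \tag{2}
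$$

The output after $r$ rounds is $Z_o^{(r)}$.

Here $Y$ and $Z$ are the current estimates of the activations and pre-activations. The variable $\Theta$ re-evaluates the network along a single path and uses those estimates for everything off the path. If they were exact, $\Theta$ would be exact on every path.

**Method 3 (M3, pooling of layers).** Fix $\eta\in(0,1)$ and $j\ge1$. For a hidden node $v$ of height at least two, let $c_v$ be the total probability of its children with sign $-1$. Walk down from the root with a counter that starts at zero. At each such $v$, add $c_v$ to the counter. If the counter is then at least $\eta$, *mark* $v$ and reset the counter to zero. Also mark every node of height one.

Remove $\sigma$ from all unmarked nodes, and replace the $j$-th marked node of every path by the zero function. The layers between consecutive marks are now linear and merge into one signed average.

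### A. The Monte Carlo rate at fixed depth

**Theorem 1.** *For $f\in B_L$ and $j\ge1$, the network $\hat f_j$ of M1 has $L$ hidden layers, error $\lambda^{-j}$, path norm at most $(2j+2L)^L$, and at most $(40\lambda/\delta)^{2L}\lambda^{2j}2^{\delta j}$ weights. Consequently,*

$$
N_L(\varepsilon)\le 8\,(80/\delta)^{2L}\,\varepsilon^{-2-\delta}\qquad\text{for all }\delta\in(0,1], \tag{3}
$$

$$
N_L(\varepsilon)\le 8\,(114J/L)^{2L}\,\varepsilon^{-2}\qquad\text{if }L\le J. \tag{4}
$$

*Proof.* Appendix B-1.

Thus $M$ weights give error $O_L(M^{-1/2}\log^LM)$, and the depth no longer enters the exponent of $M$. The path norm of these approximants is polylogarithmic in $1/\varepsilon$. It can also be kept bounded. Fixing $j$ and taking $\lambda=\lceil\varepsilon^{-1/j}\rceil$ and $\delta=1$ gives $O_{L,j}(\varepsilon^{-2-2L/j})$ weights, with a path norm bound that does not depend on $\varepsilon$.

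### B. Compression at arbitrary depth

Method M1 loses a constant factor in every layer. Method M2 treats a whole path at once, and the number of rounds it needs does not depend on the depth.

**Theorem 2.** *For $f\in B_L$ and $r\ge0$, the network $Z_o^{(r)}$ of M2 has $L$ hidden layers and at most $(480L^4)^{r+1}$ weights. For every $x$,*

$$
\mathbb E\big|Z_o^{(r)}(x)-f(x)\big|^2\le3\,(31/32)^r .
$$

*Proof.* Appendix B-3.

The remaining dependence on $L$ comes from the length of the paths. Method M3 shortens them.

**Theorem 3.** *Let $f\in B_L$, $\eta\in(0,1)$, and $K=\lceil3\eta^{-3}\rceil$. For some $j\le K$, method M3 produces a function in $B_K$ that is within $4\eta$ of $f$ everywhere on $[-1,1]^d$.*

*Proof.* Appendix B-4.

Take $\eta=\varepsilon/8$ and apply M3 if $L>K$. Then run M2 for $O(J)$ rounds, until its error is $\varepsilon/2$. For an absolute constant $C$ this gives

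$$
N_L(\varepsilon)\le\big(2\min\{L,1/\varepsilon\}\big)^{CJ}. \tag{5}
$$

### C. Limits of compression

The bound (5) is not polynomial in $1/\varepsilon$ for deep networks. The next theorem shows that no method can make it so.

**Theorem 4.** *There is $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(a) For every $L$,*

$$
N_L(\varepsilon)\ge2^{-21}\,2^{\min\{L,J\}/64}\,\varepsilon^{-2}.
$$

*(b) Let $L\ge J$ and $L'=\min\{L,\varepsilon^{-1/2}\}$. There are $d$, $P$, and $f\in B_L$ such that every function $F(x)=H(Ax)$, with $A$ a matrix, $H$ measurable, and $\|F-f\|_{L^2(P)}\le\varepsilon$, satisfies*

$$
\operatorname{rank}A\ge(2L'/J)^{J/20}.
$$

*Proof.* Appendices B-5 and B-6.

Part (b) bounds the width of the first layer of any layered approximant, whatever its depth, weights, and activation function. It also bounds $N_L(\varepsilon)$, because a network with $N$ nonzero weights reads at most $N$ inputs. The upper and lower bounds combine as follows.

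**Theorem 5.** *Let $L=L(\varepsilon)$ and $\varepsilon\to0$.*

1. *$N_L(\varepsilon)=\varepsilon^{-2-o(1)}$ if and only if $L=o(J)$.*
2. *$N_L(\varepsilon)=\varepsilon^{-O(1)}$ if and only if $L=O(J)$.*
3. *If $L\ge J^2$, then $N_L(\varepsilon)=\min\{L,1/\varepsilon\}^{\Theta(J)}$. Moreover, $\sup_LN_L(\varepsilon)=2^{\Theta(J^2)}$.*

*Statements 2 and 3 also hold when neurons are counted in place of weights.*

*Proof.* Appendix B-7.

### D. Related work

The closest result is the direct approximation theorem of [4]. To our knowledge it was the best bound for $B_L$ that is free of both the width and the input dimension. The bounds of Barron and Klusowski [5], [6] involve sums of square roots of the path mass through individual neurons, which the path norm does not control. Chen [7] obtains Monte Carlo rates in the width for a different norm, of Frobenius type. Golowich, Rakhlin and Shamir [8] remove the depth from generalization bounds by approximating networks under Schatten norm constraints. Compression to a size independent of the original width is also studied in [9], through weak regularity for dense networks, and in [10].

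Method M1 applies multilevel Monte Carlo [11]. Syed and Wang [12] showed that this technique estimates repeatedly nested expectations at nearly the Monte Carlo cost when the nesting depth is fixed. Multilevel estimators were turned into ReLU networks, for semilinear heat equations, in [13]. Theorem 1 carries these ideas to the spaces of [4].

The recursion for $\Theta$ is a form of the pathwise duality used in optimal stopping [14], [15]. Nested iterations of that idea appear in [16] and [17], and the expansion of Goldberg and Chen [17] has error $O(1/r)$ after $r$ terms. The new step here is Lemma 2, which shows that a damped iteration converges geometrically, with arbitrary signs and at any depth. Its potential is the usual complementarity gap [18].

The lower bound hides a bit in the time at which randomness is revealed, in the spirit of the examples of Hoover and Keisler [19]. Its extension to linear forms uses column sampling as in [20].

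## IV. Discussion and Conclusions

For networks of bounded path norm, the cost of depth is governed by the ratio of $L$ to $\log(1/\varepsilon)$. When this ratio tends to zero, deep networks compress with the same exponent as shallow ones. When it stays bounded, the size is polynomial. Beyond that the size is superpolynomial, and it saturates at $\exp(\Theta(\log^2(1/\varepsilon)))$.

Some finer questions remain. We do not determine the power of the logarithm at fixed depth. For $J\le L\le J^2$, our bounds on $\log N_L(\varepsilon)$ can differ by a factor $O(\log J)$. The approximants of [4] keep path norm one, while those of M1 and M2 do not, and we leave open the best size under that exact constraint. Finally, our lower bounds concern dimension-free rates, and their input dimension grows as $\varepsilon$ decreases.

## Appendix A. Background Material

Fix a neural tree and an input $x$. An *assignment* $y$ gives each leaf its label and each hidden node a real number. For a node $v$ that is not a leaf put $z_v=\sum_up_us_uy_u$, with the sum over its children. For hidden $v$ define the *slack* $a_v=y_v-z_v$. The assignment is *feasible* if $y_v\ge0$ and $a_v\ge0$ at every hidden node. The true activations are feasible and satisfy $y_v^*a_v^*=0$.

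Fix a hidden node $v$ of height $h\le L$, and let $v_1=v,v_2,\dots,v_{h+1}$ be a random path. We write $y_t,z_t,a_t,s_t$ for the values at $v_t$, and $\mathbb E_t$ for expectation given $v_1,\dots,v_t$. Let $S_1=1$ and $S_{t+1}=S_ts_{t+1}$. Sums over $t$ run from $1$ to $h$. Define

$$
\langle y,a\rangle=\mathbb E\sum_ty_ta_t,\qquad G_v(y)=\langle y,a\rangle .
$$

For square-integrable $X_1,\dots,X_h$, with $X_{h+1}=0$, define

$$
Q(X)=\mathbb E\sum_tX_t(X_t-X_{t+1})=\tfrac12\mathbb EX_1^2+\tfrac12\mathbb E\sum_t(X_t-X_{t+1})^2 .
$$

This is a nonnegative quadratic form. The variable $X_t$ may depend on the whole path and on additional randomness.

**Lemma 1.**

*(i) For assignments $y,y'$ and $X_t=S_t(y_t'-y_t)$, we have $Q(X)=\langle y'-y,a'-a\rangle$.*

*(ii) If $y$ is feasible, then $(y_v-y_v^*)^2\le2G_v(y)$.*

*(iii) If $\mathbb E\xi_t^2\le\nu^2$ for all $t$, then $\mathbb E\sum_t|X_t\xi_t|\le\frac12Q(X)+L^3\nu^2$ for every $X$.*

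*Proof.* (i) The variable $X_t$ is determined by $v_1,\dots,v_t$, and $\mathbb E_t(X_t-X_{t+1})=S_t(a_t'-a_t)$.

(ii) By (i) and feasibility,

$$
\tfrac12(y_v-y^*_v)^2\le\langle y-y^*,a-a^*\rangle=G_v(y)-\langle y,a^*\rangle-\langle y^*,a\rangle\le G_v(y).
$$

(iii) Each $X_t$ is a sum of at most $L$ increments, so $\mathbb EX_t^2\le2LQ(X)$. By the Cauchy–Schwarz inequality, the sum is at most $L\nu\sqrt{2LQ(X)}\le\frac12Q(X)+L^3\nu^2$. ∎

## Appendix B. Proofs

### 1. Proof of Theorem 1

Let $A_\ell=(40\lambda/\delta)^{2\ell}$. We show by induction on $\ell$ that, for $f\in B_\ell$ and every $j\ge0$, the network $\hat f_j$ has error $\lambda^{-j}$, at most $A_\ell\lambda^{2j}2^{\delta j}$ weights, and path norm at most $(2j+2\ell)^\ell$. The cases $j=0$ and $\ell=0$ are immediate. We use the bound $\sum_{k\ge0}2^{-\delta k/2}\le4/\delta$.

Let $\Delta_i=s(\sigma(\hat g_i)-\sigma(\hat g_{i-1}))$. The means of the $\Delta_i$ telescope to $\mathbb E[s\sigma(\hat g_{j+1})]$. Since $\sigma$ is 1-Lipschitz, the squared bias of $\hat f_j$ is at most $\lambda^{-2j-2}\le\lambda^{-2j}/4$. Also $\mathbb E\Delta_i^2\le(\lambda^{-i}+\lambda^{1-i})^2\le4\lambda^{2-2i}$. Hence

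$$
\operatorname{Var}\hat f_j\le\sum_{i=1}^{j+1}\frac{4\lambda^{2-2i}}{n_i}\le\frac\delta6\lambda^{-2j}\sum_{k\ge0}2^{-\delta k/2}\le\frac23\lambda^{-2j},
$$

which proves the error bound.

One copy of $\Delta_i$ has at most $4A_{\ell-1}\lambda^{2i}2^{\delta i}$ weights, and the ceiling in the definition of $n_i$ at most doubles its argument. The total number of weights is therefore at most

$$
\frac{192}{\delta}A_{\ell-1}\lambda^{2j+2}2^{\delta(j+1)}\sum_{k\ge0}2^{-\delta k/2}\le\frac{1536\lambda^2}{\delta^2}A_{\ell-1}\lambda^{2j}2^{\delta j}\le A_\ell\lambda^{2j}2^{\delta j}.
$$

Each of the $j+1$ averages has path norm at most $2(2j+2\ell)^{\ell-1}$, and $2(j+1)\le2j+2\ell$. This completes the induction.

Taking $\lambda=2$ and $j=\lceil J\rceil$ gives (3). Taking $\delta=L/J$ in (3), so that $\varepsilon^{-\delta}=2^L$, gives (4). ∎

### 2. A contraction that does not depend on the depth

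Let $y$ be a feasible assignment. Attach to each edge of the tree a centered distribution with variance at most $\nu^2$. Given a path, draw $\xi_1,\dots,\xi_h$ independently, with $\xi_t$ from the distribution on the edge $(v_t,v_{t+1})$. Define

$$
\theta_{h+1}=y_{h+1},\qquad\theta_t=\sigma\big(z_t+s_{t+1}(\theta_{t+1}-y_{t+1})+\xi_t\big). \tag{6}
$$

The value $\mathbb E_t\theta_t$ depends only on $v_t$, and not on the node where the path began. It therefore defines an assignment $\bar y$.

**Lemma 2.** *Let $\kappa=L^3\nu^2$ and $y'=y+\frac18(\bar y-y)$. Then $y'$ is feasible, and for every hidden starting node $v$,*

$$
G_v(y')\le\tfrac{15}{16}G_v(y)+\tfrac14\kappa,\qquad\mathbb E(\theta_1-y_v)^2\le4\big(G_v(y)+\kappa\big).
$$

*Proof.* Write $G=G_v(y)$. Let $b_t$ be $\theta_t$ minus the argument of $\sigma$ in (6). Then $\theta_t\ge0$, $b_t\ge0$, and $\theta_tb_t=0$. Since $\mathbb E_t[s_{t+1}y_{t+1}]=z_t$ and $\mathbb E_t\xi_t=0$, the slack of $\bar y$ is

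$$
\bar a_t=\mathbb E_t[\theta_t-s_{t+1}\theta_{t+1}]=\mathbb E_tb_t\ge0 .
$$

So $\bar y$ is feasible, and so is $y'$. Put $I=\langle\bar y,a\rangle+\langle y,\bar a\rangle=\mathbb E\sum_t(\theta_ta_t+y_tb_t)\ge0$. Expanding the product gives

$$
G_v(y')=G+\tfrac18(I-2G)+\tfrac1{64}\langle\bar y-y,\bar a-a\rangle. \tag{7}
$$

*The linear term.* Let $D_t=S_t(\theta_t-y_t)$. Then $D_{h+1}=0$ and $D_t-D_{t+1}=S_t(b_t-a_t+\xi_t)$. By $\theta_tb_t=0$ and Lemma 1(iii),

$$
Q(D)=\mathbb E\sum_t(\theta_t-y_t)(b_t-a_t+\xi_t)\le G-I+\tfrac12Q(D)+\kappa .
$$

Thus

$$
I+\tfrac12Q(D)\le G+\kappa. \tag{8}
$$

As $\mathbb ED_1^2\le2Q(D)$, this proves the second claim.

*The quadratic term.* By Lemma 1(i), the last inner product in (7) equals $Q(U-V)$, where

$$
U_t=\mathbb E_tD_t^+,\qquad V_t=\mathbb E_tD_t^-,
$$

and $D_t^\pm$ are the positive and negative parts of $D_t$. We bound $U$ and $V$ separately. Equation (6) reads

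$$
D_t=\begin{cases}\max\{D_{t+1}-a_t+\xi_t,\,-y_t\},&S_t=1,\\[2pt] \min\{D_{t+1}+a_t-\xi_t,\,y_t\},&S_t=-1.\end{cases}
$$

Since $a_t,y_t\ge0$, in both cases

$$
D_t^+-D_{t+1}^+\le a_t\mathbf 1\{S_t=-1\}+|\xi_t| .
$$

When $S_t=-1$ we also have $D_t^+\le y_t$. Both $S_t$ and $y_t$ are determined by $v_1,\dots,v_t$, so $U_t\le y_t$ on that event. The tower property, $U_t\ge0$, and Lemma 1(iii) now give

$$
Q(U)=\mathbb E\sum_tU_t(D_t^+-D_{t+1}^+)\le\mathbb E\sum_ty_ta_t\mathbf 1\{S_t=-1\}+\tfrac12Q(U)+\kappa .
$$

The same argument applied to $-D$ bounds $Q(V)$, with $\{S_t=1\}$ in place of $\{S_t=-1\}$. Adding the two bounds gives $Q(U)+Q(V)\le2G+4\kappa$. Therefore

$$
Q(U-V)\le2Q(U)+2Q(V)\le4G+8\kappa .
$$

Inserting this and (8) in (7),

$$
G_v(y')\le G+\tfrac18(\kappa-G)+\tfrac1{64}(4G+8\kappa)=\tfrac{15}{16}G+\tfrac14\kappa .\qquad∎
$$

### 3. Proof of Theorem 2

Fix $x$ and let $\rho=31/32$. The values $y_v^{(r)}=\mathbb EY_v^{(r)}$ form an assignment, and $\mathbb EZ_v^{(r)}=z_v^{(r)}$. We prove by induction on $r$ that

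$$
y^{(r)}\text{ is feasible},\qquad G_v(y^{(r)})\le\rho^r\ \ (v\text{ hidden}),\qquad\mathbb E\big(W_v^{(r)}\big)^2\le\rho^r\ \ (v\ne o). \tag{9}
$$

*The case $r=0$.* Along a path, let $w_{h+1}$ be the label of the leaf and let $w_t=\sigma(s_{t+1}w_{t+1})$. Then $W_v^{(0)}$ has the law of $w_1$, and $y_t^{(0)}=\mathbb E_tw_t\in[0,1]$ for $t\le h$. The slack is

$$
a_t^{(0)}=\mathbb E_t\,\sigma(-s_{t+1}w_{t+1})=\mathbb E_t\big[|w_{t+1}|-|w_t|\big]\ge0 .
$$

The expected slacks telescope to at most one. This gives (9).

*The inductive step.* Assume (9) up to $r$. By independence, the variances of $Y_v^{(r)}$ and $Z_v^{(r)}$ are at most

$$
\sum_{k=0}^r\frac{\rho^k}{n2^{r-k}}\le\frac{3\rho^r}n. \tag{10}
$$

The recursion for $\Theta^{(r)}$ in (2) is (6) with $y=y^{(r)}$ and

$$
\xi_t=\big(Z^{(r)}_{v_t}-z_t\big)-s_{t+1}\big(Y^{(r)}_{v_{t+1}}-y_{t+1}\big).
$$

We may take $\nu^2=6\rho^r/n$, so that $\kappa=\rho^r/8$. By (2), $y^{(r+1)}$ is the assignment $y'$ of Lemma 2. It is therefore feasible, and

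$$
G_v(y^{(r+1)})\le\big(\tfrac{15}{16}+\tfrac1{32}\big)\rho^r=\rho^{r+1}.
$$

The second claim of Lemma 2 and (10) give

$$
\mathbb E\big(W_v^{(r+1)}\big)^2\le\tfrac1{64}\big(\tfrac92+\tfrac3n\big)\rho^r\le\rho^{r+1}.
$$

This proves (9).

*Error.* By Lemma 1(ii), $|y_v^{(r)}-y_v^*|\le\sqrt{2\rho^r}$ at every hidden node. The squared bias of $Z_o^{(r)}$ is thus at most $2\rho^r$. Adding (10) gives the stated error.

*Size.* If $v$ has height $h$, then $W_v^{(r)}$, $Y_v^{(r)}$, and $\Theta_v^{(r)}$ are linear combinations of units in layer $h$, and $Z_v^{(r)}$ is a linear combination of units in layer $h-1$. Hence $Z_o^{(r)}$ has $L$ hidden layers.

Let $M_r$ be the largest number of weights in any $Y_v^{(r)}$ or $Z_v^{(r)}$, and put $M_{-1}=1$. The network $W_v^{(0)}$ has at most $L+1$ weights. For $k\ge1$, the network $W_v^{(k)}$ has at most $L(2M_{k-1}+1)+1+M_{k-1}$ weights. Both numbers are at most $5LM_{k-1}$, so

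$$
M_r\le5nL\sum_{k=0}^r2^{r-k}M_{k-1}.
$$

By induction, $M_r\le(10nL)^{r+1}=(480L^4)^{r+1}$. ∎

### 4. Proof of Theorem 3

Call a step of a path *negative* if it goes from a hidden node of height at least two to a child with sign $-1$. From $v$, such a step has probability $c_v$.

*Removing activations.* Let $\tilde y,\tilde z$ be the values after $\sigma$ is removed from the unmarked nodes. They lie in $[-1,1]$, and $\tilde y\ge0$ at marked nodes. If $v$ is an unmarked hidden node, then $\tilde y_v$ is the expected signed value of the first marked node on a random path from $v$. The sign is positive unless a negative step occurs on the way. The numbers $c$ sum to less than $\eta$ along any run of unmarked nodes, so such a step has probability less than $\eta$. Hence $\tilde y_v\ge-\eta$.

We can thus write $\tilde y_v=\max\{\tilde z_v,e_v\}$ at every hidden node, with $e_v=0$ if $v$ is marked and $e_v=-\eta$ otherwise. It follows that

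$$
|\tilde y_v-y^*_v|\le\max\{|\tilde z_v-z_v^*|,\eta\}.
$$

By induction on the height, all values and the output change by at most $\eta$.

*Cutting at the $j$-th mark.* Let $T$ be the number of marks on a random path from the root, and let $u_j$ be the $j$-th mark. Since $\sigma$ is 1-Lipschitz, the cut changes the output by at most $\mathbb E[\tilde y_{u_j}\mathbf 1\{T\ge j\}]$.

At heights of at least two we have $y_v^*\le\sum_{u:s_u=1}p_uy_u^*$. So $y_v^*$ is at most the probability that a path from $v$ has no negative step. Let $E_j$ be the event that $T\ge j$ and no negative step occurs from $u_j$ on. The cut then costs at most $\eta+\Pr[E_j]$.

Let $R=\lceil\eta^{-2}\rceil$. Sum the numbers $c$ from $u_j$ up to and including the node where the first negative step is taken, or down to height two if there is none. Given $u_j$, the expectation of this sum is the probability that a negative step occurs, so it is at most one. On $E_j\cap\{T>j+R\}$ the counter is reset at least $R$ times after $u_j$, and the sum is at least $R\eta$. Markov's inequality gives

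$$
\Pr[E_j]\le\Pr[j\le T\le j+R]+\eta .
$$

The probabilities on the right sum over $j$ to at most $R+1\le3\eta^{-2}$. One of those with $j\le K$ is therefore at most $\eta$. For this $j$ the total error is at most $4\eta$.

*Depth of the result.* We claim that every $i$-th mark, $i\le j$, now computes a function in $\sigma(B_{K-i})$. This is clear for $i=j$, and for nodes of height one it follows from (1). At any other mark, the pre-activation is a signed average of $(i+1)$-th marks, so the claim follows by downward induction on $i$. The output is a signed average of first marks and lies in $B_K$. ∎

### 5. A bit that is hard to read from few inputs

Fix integers $m\ge1$ and $k\ge0$. A *block* is a complete binary tree with depths $0,\dots,2m$. Stack blocks in $k$ stages, numbered from the bottom. For $i>1$, each bottom node of a block of stage $i$ is the top of a block of stage $i-1$. The resulting tree has $4^{mk}$ leaves.

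*The distribution.* Draw independent uniform *switches* $\omega_1,\dots,\omega_k\in\{1,\dots,m\}$, and give the root an independent uniform bit. Suppose the top of a block of stage $i$ has bit $\beta\in\{0,1\}$. Each node at depth $2\omega_i-\beta-1$ of the block independently gives its two children the bits $0$ and $1$ in uniformly random order. All deeper nodes of the block copy the bit of their parent.

*The network.* The inputs include $w_{ij}=\mathbf 1\{\omega_i=j\}$. In a block of stage $i$, a node at depth $2j-1$ computes

$$
\sigma\big(\text{mean of its two children}-\tfrac12\,4^{1-i}\,w_{ij}\big).
$$

A node at even depth less than $2m$ computes $\sigma$ of the mean of its children.

Suppose each bottom node of this block has value $4^{1-i}$ times its bit. The only active subtraction is at depth $2\omega_i-1$. If $\beta=0$, every mean at that depth equals $\frac124^{1-i}$, and the top has value $0$. If $\beta=1$, half of those means equal $4^{1-i}$ and the rest equal $0$, and the top has value $4^{-i}$. By induction, when the leaves hold their bits, the root computes $4^{-k}$ times its bit.

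By (1), the nonnegative inputs $w_{ij}$ are available in every layer with path norm one. The subtractions add at most $\sum_i\frac m24^{1-i}\le m$ to the path norm of the leaf values.

**Lemma 3.** *Let $\mathcal S$ be a fixed set of leaves. Outside an event that depends only on the switches and has probability at most $|\mathcal S|/m^k$, the bits on $\mathcal S$ are independent of the root bit, conditionally on the switches.*

*Proof.* Call a leaf *exposed* if it belongs to $\mathcal S$. Call the top of a block of stage $i$ exposed if two exposed bottom nodes of that block have their last common ancestor at depth $2\omega_i-2$ or $2\omega_i-1$.

The pairs in a set of $e$ bottom nodes have at most $e$ distinct last common ancestors, and each ancestor matches one value of $\omega_i$. Exposure of the bottom nodes depends only on $\omega_1,\dots,\omega_{i-1}$. Each stage therefore divides the expected number of exposed nodes by at least $m$. The root is exposed with probability at most $|\mathcal S|/m^k$.

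Now fix the switches. We show by induction that, for an unexposed leaf or top, the law of the bits of $\mathcal S$ in its subtree does not depend on its own bit. This is clear for leaves. In a block, the subtrees below the bottom nodes are independent given the bits of those nodes. By induction, it suffices to show that the joint law of the bits at the exposed bottom nodes does not depend on the top bit.

Group these nodes by their ancestor at depth $2\omega_i-2$. If the top is unexposed, the nodes of a group share an ancestor at depth $2\omega_i$. For either value of the top bit, each group then carries one common uniform bit, and different groups are independent. ∎

### 6. Proof of Theorem 4

**Part (a).** Take $m=64$, $k=\lfloor\min\{L,J\}/128\rfloor$, and $\gamma=4^{-k}/128$. For $J\ge10$ we have $\gamma\ge4\varepsilon$. Let $q=\lceil\gamma^2/(16\varepsilon^2)\rceil$, so that $q<\gamma^2/(8\varepsilon^2)$.

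Take $q$ trees that share their switches and are otherwise independent. Let $P$ be the law of their leaf bits and of the $w_{ij}$. Let $f$ be the average of the $q$ root values, divided by $128$. Its path norm is at most $(1+m)/128<1$, and $2mk\le L$, so $f\in B_L$ by (1). If $k=0$, we use $\sigma$ of the input as the root value. On the support of $P$, the function $f$ equals $\gamma$ times the average of the root bits.

A network with $N\le qm^k/2$ weights reads at most $N$ leaves. By Lemma 3, the expected number of unexposed roots is at least $q/2$. Given the switches and the bits that are read, the root bits are independent, and the unexposed ones are uniform. The mean squared error is therefore at least

$$
\frac q2\cdot\frac{\gamma^2}{4q^2}=\frac{\gamma^2}{8q}>\varepsilon^2 .
$$

Hence $N_L(\varepsilon)>qm^k/2\ge2^{-19}4^k\varepsilon^{-2}$, which gives (a).

**Part (b).** Take one tree, with $k=\lfloor J/9\rfloor$ and $m=\lfloor L'/(3k)\rfloor$. For small $\varepsilon$ we have $k\ge1$ and $L'\ge J$. Then $m\ge\lfloor3L'/J\rfloor\ge2L'/J$ and $2mk+1\le L$.

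*Encoding bits as variances.* Let $R=2^{21}16^k$ and $\Lambda=14\sqrt{mk}$. Replace each leaf with bit $\beta$ by $R$ inputs $x_j=(1+\beta)g_j/\Lambda$, where all the $g_j$ are independent standard Gaussians. In the network, replace the value of that leaf by

$$
\hat\beta=\frac{\sqrt{2\pi}\,\Lambda}R\sum_j\sigma(x_j)-1 .
$$

Given $\beta$, this has mean $\beta$ and variance at most $4\pi/R$. The root now has path norm at most $\sqrt{2\pi}\Lambda+1+m\le40mk$. Let $f\in B_L$ be its value divided by $40mk$, and put $\gamma=4^{-k}/(40mk)$. Since $mk\,4^k\le\varepsilon^{-1/2-2/9}$, we have $\varepsilon\le\gamma/40$ for small $\varepsilon$.

Let $P$ be the law of all the inputs, including the $w_{ij}$, conditioned on lying in the cube. Suppose that $F(x)=H(Ax)$ is within $\varepsilon$ of $f$ in $L^2(P)$. Let $\beta_0$ be the root bit. Under the unconditioned law, each of the following events has probability at most $0.01$.

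- *Some input leaves $[-1,1]$.* There are $R4^{mk}\le2^{27mk}$ Gaussian inputs, and each leaves the interval with probability at most $2e^{-\Lambda^2/8}$.
- *$|f-\gamma\beta_0|\ge\gamma/4$.* The root value changes by at most the average of $|\hat\beta-\beta|$ over the leaves. Markov's inequality bounds the probability by $4^{k+1}\sqrt{4\pi/R}$.
- *The input is in the cube and $|F-f|\ge\gamma/4$.* Markov's inequality bounds the probability by $16\varepsilon^2/\gamma^2$.

Thus $\mathbf 1\{F>\gamma/2\}=\beta_0$ with probability at least $0.97$.

*Simulating the linear forms.* Let $x'$ be the vector of Gaussian inputs. The function $F$ depends only on the switches and on $A'x'$, for some matrix $A'$ with $n\le\operatorname{rank}A$ orthonormal rows. We have $n\ge1$, because the switches are independent of $\beta_0$. Let $\alpha_j$ be the columns of $A'$, and let $\beta(j)$ be the bit of the leaf to which input $j$ belongs. Given the bits, $\Lambda A'x'$ is a centered Gaussian vector with covariance

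$$
\Sigma=I_n+3\sum_j\beta(j)\,\alpha_j\alpha_j^{\mathsf T}.
$$

Independently of everything else, draw $N=100n^2$ independent indices $j_1,\dots,j_N$ with probabilities $\|\alpha_j\|^2/n$. Read their bits and form

$$
\hat\Sigma=I_n+\frac{3n}N\sum_{i=1}^N\beta(j_i)\frac{\alpha_{j_i}\alpha_{j_i}^{\mathsf T}}{\|\alpha_{j_i}\|^2}.
$$

Given the bits, $\Delta=\hat\Sigma-\Sigma$ has mean zero and $\mathbb E\|\Delta\|_F^2\le9n^2/N=0.09$. Both covariances dominate $I_n$. The two Kullback–Leibler divergences between the corresponding Gaussians therefore sum to

$$
\tfrac12\operatorname{tr}\big(\Delta\Sigma^{-1}\Delta\hat\Sigma^{-1}\big)\le\tfrac12\|\Delta\|_F^2 .
$$

By Pinsker's inequality, their total variation distance is at most $\frac12\|\Delta\|_F$, whose expectation is at most $0.15$.

Replace $\Lambda A'x'$ by a centered Gaussian vector with covariance $\hat\Sigma$. We obtain a predictor of $\beta_0$ that succeeds with probability at least $0.82$. It reads only the switches and at most $N$ leaves, which are chosen independently of the switches and bits. By Lemma 3, its success probability is at most $\frac12+\frac{N}{2m^k}$. Hence $100n^2\ge0.64\,m^k$, and for large $J$,

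$$
\operatorname{rank}A\ge0.08\,m^{k/2}\ge0.08\,(2L'/J)^{J/18-1/2}\ge(2L'/J)^{J/20}.\qquad∎
$$

### 7. Proof of Theorem 5

If $L=o(J)$, then $(114J/L)^{2L}=2^{o(J)}$, so (4) and Theorem 4(a) give $N_L(\varepsilon)=\varepsilon^{-2-o(1)}$. If $L/J$ is bounded away from zero along a subsequence, Theorem 4(a) keeps the exponent above and bounded away from two along it. This proves statement 1.

If $L=O(J)$, then (3) with $\delta=1$ is polynomial in $1/\varepsilon$. If $L/J\to\infty$ along a subsequence, then $L'/J\to\infty$ along it, and the bound of Theorem 4(b) is superpolynomial. This proves statement 2.

If $L\ge J^2$ and $\varepsilon$ is small, then $L'/J\ge\sqrt{L'}\ge\min\{L,1/\varepsilon\}^{1/4}$. Theorem 4(b) and (5) then give statement 3.

Finally, our approximants have no more neurons than weights, and a network with $n$ hidden neurons is a function of at most $n+1$ linear forms. Statements 2 and 3 therefore hold for neurons as well. ∎
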